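# Conditioning of Hessenberg Input Normal Forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(A,B)$ be a real input pair with $n$ states and $d$ inputs. Suppose that $A$ is stable and in modal form with separated eigenvalues, and that $B$ has a small Gaussian perturbation. With high probability, the following statements hold. A Hessenberg input normal (HIN) representation of the pair can be computed with logarithmically many bits, however ill-conditioned its Grammian is. For $d\ge2$, the distance to the pairs with no strict HIN form is given, up to polynomial factors, by an explicit function of the eigenvalues. It is exponentially small in $n/d$ when the spectral radius is fixed. When $d$ divides $n$, the block Hessenberg form, which uses the same number of Givens rotations, has polynomially conditioned entries.

## 1. INPUT NORMAL PAIRS AND THEIR SENSITIVITY

This paper asks how accurately the Hessenberg input normal form can be computed from another realization, and how well it is determined by the behaviour of the system.

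Let $A$ be real $n\times n$ and $B$ real $n\times d$. The pair is *input normal* (IN) if $AA^*+BB^*=I$. It is *HIN* if, in addition, $A$ is upper Hessenberg and $Be_1$ is a multiple of $e_1$. A HIN pair is *standard* if its pivots $B_{1,1},A_{2,1},\dots,A_{n,n-1}$ are nonnegative, and *strict* if they are positive.

Riedel [1] shows that every stable controllable pair is similar to a standard HIN pair, which is described by $nd$ Givens rotations. This form is strict, and then unique, exactly when $(A,Be_1)$ is controllable. We call the other stable controllable pairs *exceptional*.

Riedel recommends the form because it is generically identifiable and makes regression for the output matrix well conditioned. He advises against converting a given pair to it, because the Grammian can be very badly conditioned. We show that for typical multi-input modal pairs the conversion is benign, while the identifiability can be extremely weak.

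To compare pairs independently of coordinates, put
$$K=K_{A,B}=(B\,|\,AB\,|\,A^2B\,|\cdots),\qquad P=KK^*,\qquad \Pi=K^*P^{-1}K .$$
The range of $\Pi$ is the *model space*. It consists of the impulse responses obtainable by choosing an output matrix, and it determines the pair up to similarity. The *gap* between two stable controllable pairs of the same size is $\|\Pi-\Pi'\|$.

The gap limits what data can reveal. Suppose that an IN pair is driven by observed unit white noise, and that its output $Cz_t$ is measured in unit white Gaussian noise. A pair at gap $\epsilon$ can realize the impulse response $CK\Pi'$. The two resulting laws of $T$ samples have relative entropy at most $T\|C\|_F^2\epsilon^2/2$.

**Definition 1.1.** Let $0<\delta,\eta\le\frac12$ and $0<\sigma\le1$. A *perturbed modal pair* has the following form.

- $A=\Lambda_1\oplus\dots\oplus\Lambda_q$, where each block is a real scalar or has the form $\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix}$.
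- The $n$ eigenvalues are at distance at least $\delta$ from each other, and the spectral radius $r$ is at most $1-\delta$.
- $B=B_0+\sigma G$, where $\|B_0\|_F\le1$ and $G$ has independent standard normal entries.

We set $N=nd/(\delta\sigma\eta)$.

The Grammian of such a pair has condition number at least $r^{-2\lfloor (n-1)/d\rfloor}$, since $P-A^jPA^{*j}$ has rank at most $jd$. We prove that the following hold with probability at least $1-\eta$.

1. Arithmetic with $O(\log(N/\epsilon))$ bits produces the rotations of a HIN pair within gap $\epsilon$ of $(A,B)$ (Theorem 3.1).
2. For $d\ge2$, the gap to the exceptional set is $\mu^{1/d}$ up to a factor polynomial in $N$, where
$$\mu=\min_i\prod_{j\ne i}\left|\frac{\lambda_i-\lambda_j}{1-\bar\lambda_j\lambda_i}\right|\le nr^{n-1}$$
(Theorem 4.2). When $n(1-r)/d$ exceeds a constant multiple of $\log N$, an exponentially small change in gap can change the absolute value of an entry of the HIN form by $1/3$ (Corollary 4.4).
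3. When $d$ divides $n$, the entries of the block Hessenberg IN form have condition number polynomial in $N$ with respect to the gap (Theorem 5.1).

Exponential ill-conditioning of $P$, and hence of the similarity to IN form, is studied in [2, 4]. The recursion we use for conversion is the classical tangential Schur algorithm, or Potapov factorization [5, 7]. It is related to Hammarling's method [8]. The error analysis of the generalized Schur algorithm in [9] controls the normwise error in the factorization of $P$. Such bounds do not determine the IN form once $\operatorname{cond}P$ exceeds the reciprocal of the unit roundoff. For fixed $r$ they therefore call for at least order $n/d$ bits. We know of no earlier logarithmic bound for the multi-input problem.

Computable condition numbers for Krylov bases are given in [14]. Exponential sample complexity caused by poor controllability appears in [15], whereas here the Grammian is the identity. The block Hessenberg IN form is known [3, 6], and we add its conditioning.

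Our method is smoothed analysis of a growth factor, as in [11]. Bounding probabilities through polynomial degrees follows [12, 13]. The growth factor here is the condition number of a long noncommuting product. Related products arise for random block Krylov matrices [16, 17], and [16] identifies them as the obstacle to a probabilistic bound. The variation of $B$ that we use to control them is an infinitesimal loop group action of the kind found in [18].

*Notation:* The adjoint is $X^*$, and $\operatorname{cond}X=\|X\|\|X^{-1}\|$. We write $M=(B|A)$. The letter $c$ denotes positive absolute constants, which may change from line to line. We identify square summable sequences in $\mathbb C^d$ with the Hardy space $H^2$ of functions $u=\sum u_j\zeta^j$, so that $K(\zeta u)=AKu$. Function norms are taken on the unit circle. We set $b_\lambda(\zeta)=(\zeta-\lambda)/(1-\bar\lambda\zeta)$.

## 2. Inner Functions of Perturbed Pairs

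Given a stable controllable pair, choose an IN form $(\hat A,\hat B)$ and complete it to an orthogonal matrix $R$. Set
$$R=\begin{pmatrix}D&C\\ \hat B&\hat A\end{pmatrix},\qquad \Theta(\zeta)=D^*+\zeta \hat B^*(I-\zeta \hat A^*)^{-1}C^* .$$
We use the following standard facts [5, 7]. The *inner function* $\Theta$ is unitary on the circle and contractive in the disc. It is unique up to a constant orthogonal right factor, and
$$\ker K=\Theta H^2,\qquad \det\Theta=\pm\prod_{i=1}^n b_{\lambda_i}.$$
For a stable IN pair,
$$KK^*=I,\qquad K=M(I_d\oplus K),\qquad M=K(I_d\oplus K)^*. \tag{2.1}$$

We also need two matrix facts. First, if $X$ and $Z$ are real isometries of the same size, there is an orthogonal $O$ with
$$OX=Z,\qquad \|O-I\|\le4\|X-Z\|. \tag{2.2}$$
This is trivial when $\|X-Z\|\ge\frac12$. Otherwise take the polar factor of $ZX^*+(I-ZZ^*)(I-XX^*)$, a matrix within $2\|X-Z\|$ of $I$.

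Second, if $T$ is triangular with nonnegative diagonal and $\|TT^*-I\|_F\le\frac12$, the perturbation bound for Cholesky factors [10, Ch. 10] gives
$$\|T-I\|_F\le2\|TT^*-I\|_F. \tag{2.3}$$

**Lemma 2.1.** *Let $(A,B)$ be IN with spectral radius at most $1-\delta$, and put $S=6n/\delta^2$.*

*(a) $\sum_j\|A^j\|\le S$. Hence $\|f\|_\infty\le S\|f\|_2$ for every $f$ in the model space.*

*(b) An IN pair with $\|M'-M\|<1/S$ is stable and controllable, and lies within gap $S\|M'-M\|$ of $(A,B)$.*

*(c) A stable controllable pair at gap $\epsilon$ has an inner function with $\|\Theta'-\Theta\|_\infty\le100S^2\epsilon$.*

*Proof:* (a) The strictly triangular part of a Schur form of $A$ has norm at most 2. Therefore
$$\|A^j\|\le\sum_{k<n}\binom jk2^k(1-\delta)^{j-k}\le(4/\delta)^n(1-\delta/2)^j .$$
Since also $\|A^j\|\le1$, the sum over $j$ is at most $(2n/\delta)\log(4/\delta)+1+2/\delta\le S$.

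(b) Every IN pair has $\|K'\|\le1$. Iterating
$$K-K'=(M-M')(I\oplus K')+(0\,|\,A(K-K'))$$
gives $\|K-K'\|\le S\|M-M'\|<1$. Thus $K'$ has rank $n$. In an IN pair, a left eigenvector with unimodular eigenvalue annihilates $B'$, so controllability implies stability. The gap is $\|(I-\Pi')K^*\|\le\|K-K'\|$.

(c) We may assume $\epsilon\le1/(8S)$, since $\|\Theta'-\Theta\|_\infty\le2$. Aligning the principal vectors of the two model spaces gives an IN form with $\|K'-K\|\le2\epsilon$. Then $\|M'-M\|\le4\epsilon$ by (2.1), and (2.2) gives a completion with $\|R'-R\|\le16\epsilon$. On the circle, $(I-\zeta A^*)^{-1}$ and $(I-\zeta A'^*)^{-1}$ have norms at most $S$ and $2S$. The resolvent identity gives $\|\Theta'-\Theta\|_\infty\le6S^2\|R'-R\|$. ∎

All our probability estimates for condition numbers come from the next lemma.

**Lemma 2.2.** *Let $p$ be a nonzero polynomial map of degree at most $n$ from $\mathbb R^s$ to a real Hilbert space. Let $x$ be Gaussian with any mean and covariance $\sigma^2I$, and put $L=2n^3s^{3/2}/(\sigma\eta)$. With probability at least $1-\eta$, every $y$ with $\|y-x\|\le1/(4L)$ satisfies*
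$$p(y)\ne0,\qquad \|\nabla^jp(y)\|_F\le2L^j\|p(y)\|\quad(j\ge1).$$

*Proof:* Let $h$ be a scalar polynomial of degree at most $n$, and fix all coordinates except $x_i$. If $|\partial_ih|>t|h|$, then $x_i$ is within $n/t$ of one of at most $n$ complex roots. This has probability at most $n^2/(\sigma t)$.

For a vector polynomial $f$, take $h=\langle\gamma,f\rangle$, where $\gamma$ is an independent standard Gaussian vector in the span of the coefficients of $f$. If $\|a\|>\|b\|$, then $|\langle\gamma,a\rangle|>|\langle\gamma,b\rangle|$ with probability at least $\frac12$, because $\langle\gamma,a-b\rangle$ and $\langle\gamma,a+b\rangle$ are positively correlated. Hence
$$\Pr\big(\|\partial_if(x)\|>t\|f(x)\|\big)\le2n^2/(\sigma t).$$

Apply this with $t=L/\sqrt s$ to $f=\nabla^jp$, for $0\le j<n$ and all $i$. With probability at least $1-\eta$, we obtain $\|\nabla^jp(x)\|_F\le L^j\|p(x)\|$ for all $j$. In particular $p(x)\neq0$. Taylor's formula then gives
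$$\|\nabla^jp(y)\|_F\le e^{1/4}L^j\|p(x)\|,\qquad \|p(y)\|\ge(2-e^{1/4})\|p(x)\| .\qquad∎$$

Let $p(B)$ be the exterior product of the $n$ rows of $K_{A,B}$. It is a polynomial of degree $n$ in $B$, and it is nonzero exactly when the pair is controllable. Put $\kappa(A,B)=\|\nabla p(B)\|_F/\|p(B)\|$.

**Lemma 2.3.** *Let $(A,B)$ be stable and controllable. The derivative of $\Pi$ in the direction $\dot B=E$ has norm at most $\kappa\|E\|_F$. If $|z|<1$ and $z$ is not an eigenvalue of $A$, then*
$$\operatorname{cond}\Theta(z)\le1+\kappa\,\|(A-z)^{-1}B\| .$$

*Proof:* Put $X_E=K^*P^{-1}K_{A,E}(I-\Pi)$. Differentiate the exterior product in a basis where the rows of $K$ are orthonormal. The component of $\dot p/\|p\|$ orthogonal to $p$ has norm $\|X_E\|_F$. Thus $\|X_E\|_F\le\kappa\|E\|_F$ for real $E$, and by linearity for complex $E$. The first claim follows from $\dot\Pi=X_E+X_E^*$, whose two terms are opposite off-diagonal blocks.

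Let $Y$ be a $d\times d$ matrix of rank one and norm one, and let $x$ be a unit vector. Set
$$E=(A-z)^{-1}BY,\qquad y=\Theta(z)^{-1}Y\Theta(z)x,\qquad v=\frac{Y\Theta(\zeta)x-\Theta(\zeta)y}{\zeta-z}.$$
The numerator vanishes at $z$, so $v\in H^2$. Since $K\Theta y=0$, we have $(A-z)Kv=K(Y\Theta x)$. Equivalently, $Kv=K_{A,E}\Theta x$. Hence
$$\|\Pi v\|_2=\|X_E\Theta x\|_2\le\kappa\|(A-z)^{-1}B\| .$$

On the other hand, $\|\Pi v\|_2$ is the $L^2$ distance from $H^2$ to
$$\Theta^*v=\frac{\Theta^*Y\Theta x}{\zeta-z}-\frac y{\zeta-z}.$$
The second term is orthogonal to $H^2$, and the numerator of the first is bounded by one. The distance is therefore at least $(\|y\|-1)(1-|z|^2)^{-1/2}$. Finally, the maximum of $\|y\|$ over $x$ and $Y$ is $\operatorname{cond}\Theta(z)$. ∎

Now consider a perturbed modal pair. For a scalar block $\Lambda_i=\lambda_i$, let $w_i$ be its row of $B$. For a $2\times2$ block, let $\lambda_i=\alpha+\mathrm i\beta$, and let $w_i$ be its first row of $B$ plus $\mathrm i$ times its second. Number the conjugate eigenvalues and rows from $q+1$ to $n$. Then
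$$\ker K=\{u\in H^2:\ w_iu(\lambda_i)=0,\ 1\le i\le n\}. \tag{2.4}$$
Let $(A^{[k]},B^{[k]})$ be the pair formed by the first $k$ blocks.

**Corollary 2.4.** *There is an $L=N^c$ such that, with probability at least $1-\eta$, a perturbed modal pair has these properties.*

*(i) $\|B\|_F\le L$, and $|w_ie_1|\ge1/L$ for all $i$.*

*(ii) For each $k$, if $\|\tilde B-B^{[k]}\|_F\le1/L$, then $(A^{[k]},\tilde B)$ is controllable and $\kappa(A^{[k]},\tilde B)\le L$.*

*(iii) If $n=md$, then $K_m=(B|\cdots|A^{m-1}B)$ is invertible, and the first two derivatives of $\log|\det K_m|$ with respect to $B$ have norm at most $L$.*

*Proof:* Part (i) follows from Markov's inequality and the bound on the Gaussian density. Parts (ii) and (iii) follow from Lemma 2.2, with $\eta$ replaced by $\eta/(n+3)$. The polynomials involved are nonzero because $A$ has a real cyclic vector $b$. For (iii), test at $B=(b|A^mb|\cdots|A^{(d-1)m}b)$. ∎

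We call a perturbed modal pair *regular* if it satisfies (i)–(iii). The rest of the paper is deterministic. Since $A$ is normal, Lemma 2.3 shows that a regular pair satisfies
$$\operatorname{cond}\Theta(z)\le N^c/\operatorname{dist}(z,\operatorname{spec}A),\qquad |z|<1. \tag{2.5}$$

## 3. Computing the Givens Representation

The following procedure never forms the full Grammian. Begin with $v_i=w_i/\|w_i\|$ for $1\le i\le q$.

1. For $k=1,\dots,q$, perform two operations.
   - Bring the one- or two-state modal pair with data $(\lambda_k,v_k)$ to IN form, using the Cholesky factor of its own Grammian. Complete it by Householder reflections to an orthogonal matrix $R_k$, with inner function $\Phi_k$.
   - For $k<i\le q$, replace $v_i$ by $v_i\Phi_k(\lambda_i)$ and normalize it.
2. Connect the sections $R_1,\dots,R_q$ in series. This gives an IN pair with $n$ states.
3. Reduce that pair to Hessenberg form by Householder similarities.
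4. Move the first column of $B$ to position $d$ in $(B|A)$. For $k=n,\dots,1$, use $d$ rotations on columns $1,\dots,d-1,d+k-1,d+k$ to collect that part of row $k$ into a nonnegative entry in column $d+k$.

Step 4 is the elimination of [1], up to the ordering of columns. It produces a factorization $(0|T)Q$, where $T$ is upper triangular and $Q$ is a product of $nd$ rotations. For any values of the angles, $(0|I)Q$ is a HIN pair once the column order is restored. If each $R_k$ is kept in factored form, the procedure takes $O(n(n+d)^2)$ operations.

We use the standard floating point model with unit roundoff $\mathbf u$, without overflow or underflow. The entries of $A$ are taken to be floating point numbers.

We also use the backward stability of orthogonal transformations [10, Ch. 19]. A computed sequence of Householder reflections or Givens rotations acts as a nearby exactly orthogonal sequence on a nearby matrix. The normwise errors are at most $\mathbf u$ times a polynomial in the dimensions and the length of the sequence.

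**Theorem 3.1.** *Let $(A,B)$ be a regular perturbed modal pair and let $0<\epsilon<1$. If $\mathbf u\le\epsilon N^{-c}$, the procedure returns $nd$ rotations whose HIN pair is stable, controllable and within gap $\epsilon$ of $(A,B)$.*

We first show that the computed sections are nearly exact for a modified input matrix $\tilde B$. We then bound $\tilde B-B$ and the growth factor together, by induction.

*Proof: Local errors.* Each stored $v_k$ has norm between $\frac12$ and $2$. The Grammian of its small pair has eigenvalues in $[\delta^2/32,\,4/\delta]$. For a $2\times2$ block, the lower bound follows by summing over the columns $x$ of the small input matrix, using
$$|\det(x|\Lambda_kx)|\ge\tfrac\delta2\|x\|^2,\qquad \|(x|\Lambda_kx)\|_F^2\le2\|x\|^2 .$$
The small Stein operator has an inverse of norm at most $1/\delta$. Hence the computed section is within $N^c\mathbf u$ of an exactly orthogonal matrix whose last rows are an exact IN form for the stored $(\lambda_k,v_k)$. From now on, $R_k$ and $\Phi_k$ denote this exact matrix and its inner function.

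For $k<i\le q$, the matrix $\Phi_k(\lambda_i)$ is a contraction whose determinant has modulus at least $\delta^2/4$. Its least singular value is therefore at least $\delta^2/4$. The resolvent used to evaluate it has norm at most $1/\delta$. So the computed update of $v_i$ is a positive multiple of
$$v_i\Phi_k(\lambda_i)+e,\qquad \|e\|\le\epsilon_0\|v_i\Phi_k(\lambda_i)\|,\qquad \epsilon_0=N^c\mathbf u. \tag{3.1}$$

*Backward errors.* Put $\Theta_k=\Phi_1\cdots\Phi_k$ and $\Theta_0=I$. By (3.1), the row $v_i$ after stage $k<i$ is a positive multiple of $x_i^{(k)}\Theta_k(\lambda_i)$, where $\|x_i^{(0)}-w_i\|\le\epsilon_0\|w_i\|$ and
$$\|x_i^{(k)}-x_i^{(k-1)}\|\le\epsilon_0\operatorname{cond}\Theta_k(\lambda_i)\,\|x_i^{(k-1)}\|. \tag{3.2}$$
Let $\tilde w_i=x_i^{(i-1)}$. This row is real when $\lambda_i$ is real, so these rows define a real matrix $\tilde B$.

We claim that $\Theta_k$ is exactly the inner function of $(A^{[k]},\tilde B^{[k]})$. By induction, the first $k-1$ blocks of conditions in (2.4) say that $u=\Theta_{k-1}f$ with $f\in H^2$. The next block says that $v_kf(\lambda_k)=0$ and $\bar v_kf(\bar\lambda_k)=0$. This is equivalent to $f\in\Phi_kH^2$, which proves the claim.

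*Growth factor.* Take $L$ from Corollary 2.4 and put $g=1+2L^2/\delta$. By the assumption on $\mathbf u$, we may suppose that $2ng\epsilon_0L^2\le1$.

Assume that $\operatorname{cond}\Theta_j(\lambda_i)\le g$ whenever $j<k$ and $j<i\le q$. For $i\le k$, (3.2) gives
$$\|\tilde w_i-w_i\|\le\big((1+g\epsilon_0)^n-1\big)\|w_i\|\le2ng\epsilon_0\|w_i\| .$$
Thus $\|\tilde B^{[k]}-B^{[k]}\|_F\le1/L$. Corollary 2.4(ii) and Lemma 2.3 now give $\operatorname{cond}\Theta_k(\lambda_i)\le g$ for $k<i\le q$. This completes the induction.

It follows that $\|\tilde B-B\|_F\le2ng\epsilon_0L$. Integrating the derivative bound of Lemma 2.3 along the segment from $B$ to $\tilde B$ shows that $(A,\tilde B)$ is within gap $N^c\mathbf u$ of $(A,B)$.

*Final reductions.* The exact series connection has an orthogonal system matrix, a stable block triangular state matrix, and inner function $\Theta_q$. It is therefore an IN form of $(A,\tilde B)$.

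Steps 2–4 use only orthogonal transformations. Hence $(0|T)Q$, with its column order restored, is within $N^c\mathbf u$ of an IN form of $(A,\tilde B)$. In particular $\|TT^*-I\|\le N^c\mathbf u$, and (2.3) gives $\|T-I\|\le N^c\mathbf u$. So $(0|I)Q$ is also within $N^c\mathbf u$ of that IN form. Lemma 2.1(b) finishes the proof. ∎

Without the perturbation, the problem itself can be exponentially ill-conditioned. Let $A$ be $r$ times the cyclic shift, which is orthogonally similar to a modal matrix. Compare
$$B=(e_1|0),\qquad B'=(e_1|r^{n-1}e_n).$$
The unit vector $(\zeta^{n-1},-1)^T/\sqrt2$ lies in $\ker K'$. Its inner product with the normalized last row of $K$ is $\sqrt{(1-r^{2n})/2}$. Thus a change of size $r^{n-1}$ in $B$ produces a gap of order one.

## 4. Identifiability of Hessenberg Input Normal Form

Theorem 3.1 controls the gap, not the individual entries of the HIN form. We now show that, for $d\ge2$, a very small gap can leave those entries undetermined. The first step moves a pair whose inner function nearly has a scalar factor to a pair for which the factor is exact.

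**Lemma 4.1.** *Let $d\ge2$, and let $(A,B)$ be controllable with spectral radius at most $1-\delta$. Let $\phi$ be a nonconstant finite scalar Blaschke product with real coefficients. Suppose that*
$$\|\Theta-\phi\Psi\|_\infty\le\tau<1/(8S)$$
*for some bounded analytic $\Psi$. Then there is an exceptional pair within gap $8S\tau$ whose model space contains $H^2\ominus\phi H^2$.*

*Proof:* Take $(A,B)$ in IN form. Let $(A_\phi,B_\phi)$ be the direct sum of $d$ copies of a single-input IN pair with inner function $\phi$. Its model space is $H^2\ominus\phi H^2$.

Since $\Pi_\phi\Theta f=\Pi_\phi(\Theta-\phi\Psi)f$ for $f\in H^2$, we have $\|\Pi_\phi(I-\Pi)\|\le\tau$. Therefore $X=KK_\phi^*$ satisfies $(1-\tau^2)I\le X^*X\le I$. Its polar factor $U$ is an isometry with $\|U-X\|\le\tau^2$.

By (2.1), $X=M(I\oplus X)M_\phi^*$. Hence the isometry $Z=(I\oplus U)M_\phi^*$ satisfies $\|MZ-U\|\le2\tau^2$. For a real unit vector $x$,
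$$\|M^*Ux-Zx\|^2=2-2\langle Ux,MZx\rangle\le4\tau^2 .$$
By (2.2), there is an orthogonal $O$ with $OM^*U=Z$ and $\|O-I\|\le8\tau$.

Set $M'=MO^*$. This IN pair is stable, controllable and within gap $8S\tau$, by Lemma 2.1(b). The identity $U^*M'=Z^*$ reads
$$U^*B'=B_\phi,\qquad U^*A'=A_\phi U^* .$$
Thus $U^*K'=K_\phi$, which gives the inclusion of model spaces. Since $(A_\phi,B_\phi e_1)$ is not controllable, neither is $(A',B'e_1)$. ∎

**Theorem 4.2.** *Let $(A,B)$ be a regular perturbed modal pair with $d\ge2$. Put $\mu_i=\prod_{j\ne i}|b_{\lambda_j}(\lambda_i)|$ and $\mu=\min_i\mu_i$. The infimum $\Delta$ of the gaps from $(A,B)$ to exceptional pairs satisfies*
$$N^{-c}\mu^{1/d}\le\Delta\le N^c\mu^{1/d}.$$
*Moreover, $\mu\le nr^{n-1}$.*

*Proof:* Let $\mathbb D_i$ be the disc of radius $\rho=\delta/(4n)$ about $\lambda_i$. In this disc, $|b_{\lambda_j}'/b_{\lambda_j}|\le8/(3\delta)$ for $j\ne i$. Hence
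$$\rho\mu_i/4\le|\det\Theta|\le2\mu_i\quad\text{on }\partial\mathbb D_i .$$
By (2.5), all singular values of $\Theta$ on $\partial\mathbb D_i$ lie between $N^{-c}\mu_i^{1/d}$ and $N^c\mu_i^{1/d}$.

*Upper bound.* Choose $i$ with $\mu_i=\mu$, and $z\in\partial\mathbb D_i$ with $|\operatorname{Im}z|\ge\rho$. The linear interpolant of $\Theta$ at $z$ and $\bar z$ has supremum norm at most $\tau=2\|\Theta(z)\|/\rho$. Its difference from $\Theta$ is divisible by $\phi=b_zb_{\bar z}$. If $8S\tau<1$, Lemma 4.1 gives $\Delta\le8S\tau$. Otherwise the same bound holds because $\Delta\le1$.

*Lower bound.* Let $J=(0|I_{d-1})$. We claim that, for every $|z|\le1$, the matrix $J\Theta(z)$ has a right inverse of norm at most $N^c\mu^{-1/d}$.

Outside the discs $\mathbb D_i$, use $\Theta^{-1}J^*$ and the maximum principle. Inside $\mathbb D_i$, put
$$X=J^*-e_1w_iJ^*/(w_ie_1).$$
Then $JX=I$ and $w_iX=0$, and $\|X\|\le N^c$ by Corollary 2.4(i). The zero of $\det\Theta$ at $\lambda_i$ is simple, so $\Theta^{-1}$ has a simple pole there. The rows of its residue are multiples of $w_i$. Thus $\Theta^{-1}X$ is analytic in $\mathbb D_i$, and the maximum principle proves the claim.

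An exceptional pair $(A',B')$ has a left eigenvector $y$, with eigenvalue $z$, such that $w'=yB'$ is nonzero and $w'e_1=0$. Since $yK'u=w'u(z)$, we have $w'\Theta'(z)=0$. The claim gives $\|w'\Theta(z)\|\ge N^{-c}\mu^{1/d}\|w'\|$. Hence $\|\Theta'-\Theta\|_\infty\ge N^{-c}\mu^{1/d}$ for every choice of $\Theta'$, and Lemma 2.1(c) gives the lower bound.

*The bound on $\mu$.* By continuity we may assume that no $\lambda_i$ is zero. Let $b=\prod b_{\lambda_i}$. Integrating $1/(\zeta b)$ around the circle gives
$$\overline{b(0)}=\frac1{b(0)}+\sum_i\frac1{\lambda_ib'(\lambda_i)}.$$
Multiply by $b(0)$ and use $|b'(\lambda_i)|=\mu_i/(1-|\lambda_i|^2)$. We obtain
$$1-|b(0)|^2\le\frac{r^{n-1}}{\mu}\sum_i(1-|\lambda_i|^2)\le\frac{nr^{n-1}}\mu\,(1-|b(0)|^2).\qquad∎$$

At some exceptional pairs, the only ambiguity is a sign. With a weaker exponent, we find a nearby pair whose ambiguity has dimension proportional to $n(1-r)$.

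**Theorem 4.3.** *Let $(A,B)$ be a regular perturbed modal pair with $d\ge2$. Put*
$$m=\left\lfloor\frac{n(1-r)}{9d}\right\rfloor,\qquad \epsilon_*=N^c\exp\left(-\frac{n(1-r)}{6d}\right),$$
*and suppose that $m\ge2$ and $\epsilon_*<1$. There are a stable controllable pair $(A',B')$ within gap $\epsilon_*$ and an index $k$ with the following property. As $(\hat A,\hat B)$ ranges over the standard HIN forms of $(A',B')$, the vector*
$$\big((\hat A^j\hat B)_{k,l}\big)_{0\le j<m,\ 2\le l\le d}$$
*takes every value on the unit sphere of $\mathbb R^{(d-1)m}$.*

*Proof:* Choose $s\in[\frac14,\frac12]$ at distance at least $1/(8n)$ from every $|\lambda_i|$. On $|z|=s$,
$$|b_{\lambda_i}(z)|\le\frac{1+2r}{2+r}\le e^{-(1-r)/3}.$$
By (2.5), $\|\Theta(z)\|\le N^ce^{-n(1-r)/(3d)}$ on this circle. By Cauchy's estimates, the Taylor polynomial of $\Theta$ of degree $m-1$ has supremum norm at most $4^m$ times this bound. Since $(\log4)/9<1/6$, Lemma 4.1 with $\phi=\zeta^m$ gives an IN pair $(A',B')$ within gap $\epsilon_*$.

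Its model space contains $\zeta^je_l$ for $j<m$. The vectors $y_{jl}=A'^jB'e_l$ therefore satisfy
$$\langle y_{jl},K'u\rangle=\langle\zeta^je_l,u\rangle\qquad(u\in H^2).$$
So they are orthonormal, and those with $l\ge2$ are orthogonal to the Krylov space $\mathcal V$ of $(A',B'e_1)$.

Put $k=\dim\mathcal V+1$. The Arnoldi process started at $B'e_1$ breaks down after $k-1$ vectors. Restart it with any unit vector $x$ in the span of the $y_{jl}$ with $l\ge2$, and restart arbitrarily at later breakdowns. The resulting basis gives a standard HIN form with $(\hat A^j\hat B)_{k,l}=\langle x,y_{jl}\rangle$. ∎

**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, $(A,B)$ has a strict HIN form $(\hat A,\hat B)$. There is another strict HIN pair $(\check A,\check B)$, within gap $2\epsilon_*$, such that*
$$\big|\,|\check B_{k,2}|-|\hat B_{k,2}|\,\big|\ge1/3 .$$

*Proof:* Strictness follows from Corollary 2.4(i). Theorem 4.3 gives standard HIN pairs whose $(k,2)$ input entries are $0$ and $1$. One of these values differs from $|\hat B_{k,2}|$ by at least $\frac12$.

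Add $t>0$ to every pivot of that pair. Restore orthonormal rows by multiplying on the left by an upper triangular matrix with positive diagonal. The result is a strict HIN pair. As $t\to0$, it converges entrywise, and in gap by Lemma 2.1(b). ∎

The corollary concerns absolute values, so the ambiguity survives any choice of signs or angle ranges. By the entropy bound of Section 1, when the output matrix is unknown, distinguishing the two pairs requires at least order $\|C\|_F^{-2}\epsilon_*^{-2}$ samples.

## 5. Block Hessenberg Input Normal Form

Let $n=md$. An IN pair is in *block Hessenberg form* if $(B|A)$ is upper triangular with positive diagonal. Equivalently, $K$ is upper triangular with positive diagonal. A stable controllable pair has such a form exactly when $K_m$ is invertible, and the form is then unique.

Eliminating row $k$ in columns $k,\dots,k+d$, for $k=n,\dots,1$, represents this form by $nd$ rotations. For $d=1$ it is the strict HIN form.

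**Theorem 5.1.** *Let $(A,B)$ be a regular perturbed modal pair with $n=md$, and let $\hat M$ be its block Hessenberg form. Every stable controllable pair at gap $\epsilon\le N^{-c}$ has a block Hessenberg form $\hat M'$, and*
$$\|\hat M'-\hat M\|\le N^c\epsilon .$$
*For $d=1$, the same holds for every controllable pair with spectral radius at most $1-\delta$, with $n/\delta$ in place of $N$.*

We construct an analytic multiplier, close to the identity, that carries one model space to the other and preserves triangularity. The construction is a small-norm Wiener–Hopf argument.

*Proof:* Since $K_m$ is invertible, there is a unique matrix polynomial $F=\zeta^mI+\sum_{j<m}F_j\zeta^j$ with $KF=0$. Its block companion matrix is $K_m^{-1}AK_m$, so $\det F$ is the characteristic polynomial of $A$. Thus $FH^2$ has codimension $n$ and equals $\ker K$. It follows that $\Theta=F\Omega$ with $\Omega$ bounded and analytic.

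*A bound on $\gamma=\max_{|z|=1}\operatorname{cond}F(z)$.* For $d=1$ we have $\gamma=1$. In general, let $\ell(B)=\log|\det K_m|$. For any $d\times d$ matrix $W$, the companion form gives
$$\ell'(B)[ABW]=-\operatorname{tr}(F_{m-1}W).$$
Differentiate this identity in a direction $\dot B=E$. Corollary 2.4 gives $\|\dot F_{m-1}\|\le N^c\|E\|_F$, and this extends by linearity to complex $E$.

The derivative $\dot F$ is the unique polynomial of degree less than $m$ with $K\dot F+K_{A,E}F=0$. For $E=(A-z)^{-1}BY$, the calculation of Lemma 2.3 shows that
$$\dot F(\zeta)=\frac{F(\zeta)F(z)^{-1}YF(z)-YF(\zeta)}{\zeta-z},\qquad \dot F_{m-1}=F(z)^{-1}YF(z)-Y .$$
On the circle, $\|(A-z)^{-1}\|\le1/\delta$. Maximizing over $Y$ of rank one and norm one gives $\gamma\le N^c$. Regularity is not used after this point.

*The multiplier.* Choose $\Theta'$ by Lemma 2.1(c). On the circle, put $X=F^{-1}(\Theta'\Theta^*-I)F$. Then
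$$\Theta'=F(I+X)\Omega,\qquad \|X\|_\infty\le\xi:=100\gamma S^2\epsilon\le\tfrac12 .$$
Let $[\,\cdot\,]_+$ be the projection onto strictly positive Fourier modes, in matrix-valued $L^2$ with the Frobenius norm. A Neumann series solves
$$\psi+[X^*\psi]_+=-[X^*]_+,\qquad \|\psi\|_2\le2\sqrt d\,\xi .$$
The solution has real coefficients, and $(I+X^*)(I+\psi)$ has no positive modes.

The function $\zeta^mF^*$ is a polynomial. It equals $I$ at zero and is invertible on the closed disc. Therefore
$$h=(F^*)^{-1}(I+\psi)F^*$$
has columns in $H^2$, with $h(0)=I$ and $\|h-I\|_2\le2\sqrt d\,\gamma\xi$.

If $f$ lies in the model space, then $f$ is bounded and $F^*f$ has only negative modes. The same is then true of the modes of
$$\Theta'^*hf=\Omega^*(I+X^*)(I+\psi)F^*f .$$
So $hf$ lies in the second model space. By Lemma 2.1(a),
$$\|hf-f\|_2\le2\sqrt d\,\gamma\xi S\|f\|_2 .$$

*Triangularity.* Let $\hat K$ be the controllability matrix of $\hat M$, and define $\tilde K^*=h\hat K^*$. Since $h(0)=I$, the first nonzero Taylor coefficient of each column of $\hat K^*$ is unchanged. Thus $\tilde K$ is upper triangular with positive diagonal. Its rows form a basis of the second model space, and $\|\tilde K-\hat K\|\le N^c\epsilon$.

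Factor $\tilde K\tilde K^*=TT^*$, where $T$ is upper triangular with positive diagonal. Then $T^{-1}\tilde K$ is the controllability matrix of the block Hessenberg form of the second pair. By (2.3), it is within $N^c\epsilon$ of $\hat K$. Equation (2.1) gives the bound on $\hat M'-\hat M$. ∎

## 6. Summary

For perturbed modal pairs, the condition number of the Grammian does not govern the conversion to HIN form. With high probability, the Schur recursion has polynomial growth, and logarithmic precision gives a HIN pair that is accurate in gap.

For $d\ge2$ and fixed spectral radius, these same pairs lie within $N^c$ times an exponentially small gap of the exceptional set. When $n/d$ is large compared with $\log N$, generic uniqueness therefore says little about the entries of the HIN form. This does not affect the conditioning of the regression for the output matrix. If the entries themselves are wanted and $d$ divides $n$, the block Hessenberg form is polynomially conditioned and needs no additional rotations.

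Gaps and canonical forms are similarity invariants, so Sections 4 and 5 apply to every realization of a regular pair. Theorem 3.1 starts from a modal realization and does not cover the eigenvalue computation that produces one; see [19] for recent work on the precision of that step. Theorem 5.1 concerns matrix entries, and we make no claim there about individual angles. We have not optimized the exponents $c$.
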